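\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Scalability Limits of 2-D Directed Formation Control in Bipolar Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bipolar-coordinate controller of Mehdifar, Bechlioulis, Hendrickx, and Dimarogonas is decoupled: each follower of a triangulated directed formation corrects its distance-ratio error and its angle error along the respective coordinate directions. This work determines how such static laws scale with the number $n$ of agents under the best choice of gains. Let $\Gamma$ be the peak gain from disturbances to control inputs, linearized at the desired shape, and let $S$ be the ratio of the largest to the smallest feedback gain. On an explicit strip of congruent triangles, $\Gamma\le n^m$ forces $S\ge n^{\Omega(\log n/\log m)-1}$ for $2\le m\le n$. Conversely, every triangulated formation of bounded geometry admits gains with $\Gamma\le n^{O(m)}$ and $S\le n^{O(\log n/\log m)}$. The best guarantee on $\max\{\Gamma,S\}$ is therefore $n^{\Theta(\log n/\log\log n)}$. The obstruction comes from the decoupling itself. If the followers rotate their inputs by suitable constant angles, both quantities become polynomial for every triangulated formation of bounded geometry. The rotation needs no additional measurements and preserves the prescribed performance guarantee.
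\end{abstract}

%################################################################
\section{Introduction}

\IEEEPARstart{C}{oordinate-free} formation control describes a desired shape by quantities that the agents can evaluate in unaligned local frames \cite{oh}. For planar triangulated directed graphs, Mehdifar \emph{et al.} \cite{bipolar} proposed to use the bipolar coordinates of each follower with respect to its two neighbors, namely a logarithmic ratio of distances and an angle. Each of the two errors is corrected along its own coordinate direction, which leaves the other error unaffected. Together with Prescribed Performance Control (PPC) \cite{ppc}, this keeps the errors within user-defined bounds from almost every initial configuration, under unknown bounded disturbances and with camera measurements only.

Later work has broadened this setting. Decoupled control was extended to 3-D through bispherical coordinates in \cite{bispherical}. Linear laws based on relative positions, which converge globally on acyclic graphs that need not be triangulated, were given in \cite{li,fan}. These are related to the complex Laplacian approach \cite{lin}. The stability proofs in \cite{bipolar,bispherical,li,fan} use the cascade structure of the formation and hold for any number $n$ of agents. They do not say how the control effort depends on $n$. This question matters especially for PPC, where the errors are fixed by design and any amplification appears in the velocity commands.

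Amplification along cascades has mostly been studied for vehicle strings. Identical linear predecessor-following controllers amplify disturbances exponentially \cite{seiler}. Further impossibility results cover heterogeneous linear controllers with uniform performance bounds \cite{middleton} and homogeneous nonlinear sampled controllers \cite{farnam}. On the other hand, non-identical controllers can remove the exponential growth \cite{khatir,pates}. An example with equal gains therefore does not establish a limitation of \cite{bipolar}, where every follower may choose its two gains freely. Moreover, the impossibility results just cited concern vehicles that keep prescribed displacements. A bipolar follower also inherits scale and orientation from its neighbors.

In this paper, we allow all gains to be chosen arbitrarily, as functions of the whole formation. We measure a design by its small-signal amplification $\Gamma$ and by the spread $S$ of its gains. The contributions are the following:
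\begin{itemize}
\item On an explicit strip of triangles, we prove a trade-off between $\Gamma$ and $S$ for every static decoupled law. In particular, the two cannot both be polynomial in $n$. The bound also covers the shape controllers of \cite{li,fan}, with arbitrary positive gains.
\item We attain this trade-off, up to constants in the exponents, on every triangulated formation of bounded geometry (Assumption~\ref{as:geo}). The optimal worst-case value of $\max\{\Gamma,S\}$ is $n^{\Theta(\log n/\log\log n)}$.
\item For the same class of formations, we make $\Gamma$ and $S$ polynomial by rotating each follower's input through a constant angle.
\item We show that the rotated law retains prescribed performance. With suitable constant performance bounds, and for agents that start in formation, its polynomial input bound also holds in the nonlinear system, for disturbances and leader speeds up to unit size.
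\end{itemize}
To the best of our knowledge, no earlier work gives a lower bound valid for all gains, or a subexponential upper bound on $\max\{\Gamma,S\}$, for these controllers.

Several ingredients have precedents. Complex gains were used for stabilization in \cite{lin}, and tolerance to input rotations below $\pi/2$ was shown for another controller in \cite{fathian}. Giving different agents different frequency responses is the idea behind \cite{khatir,pates}. Our arrangement of time scales borrows from nested dissection \cite{george} and from the heavy-path decomposition of trees \cite{sleator}.

%################################################################
\section{Problem Formulation}

We identify $\mathbb{R}^2$ with $\mathbb{C}$ and write $\iota$ for the imaginary unit. The agents obey
\begin{equation}
\dot p_k=u_k+\delta_k(t),\qquad k=1,\dots,n,
\end{equation}
where $p_k$ is the position, $u_k$ is the control input, and $\delta_k$ is a bounded piecewise continuous disturbance. Agents $1$ and $2$ are the leaders, and the others are the followers. The sensing graph is that of \cite{bipolar}.

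\begin{assump}\label{as:graph}
Agent $1$ has no neighbor, and agent $2$ has the single neighbor $1$. Each follower $k$ has exactly two neighbors $i(k)<j(k)<k$, and $i(k)$ is a neighbor of $j(k)$.
\end{assump}

We write $i,j$ when $k$ is clear. The bipolar coordinates $r_k\in\mathbb{R}$ and $\alpha_k\in(0,2\pi)$ are defined by
\begin{equation}\label{eq:bip}
-r_k+\iota\alpha_k=\log\frac{p_j-p_k}{p_i-p_k}.
\end{equation}
The right-hand side is holomorphic. Hence the gradients of $r_k$ and $\alpha_k$ with respect to $p_k$ are $\gamma_k\widehat r_k$ and $\gamma_k\widehat\alpha_k$, where $\widehat r_k,\widehat\alpha_k$ are orthonormal and
\[
\gamma_k=\frac{|p_i-p_j|}{|p_k-p_i|\,|p_k-p_j|}.
\]
A star denotes the value at a desired configuration $p^*$. The formation errors are $e_{r_k}=r_k-r_k^*$ and $e_{\alpha_k}=\alpha_k-\alpha_k^*$. To compare formations of different sizes, we require that they do not degenerate as $n$ grows.

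\begin{assump}[Bounded geometry]\label{as:geo}
For fixed $D\ge1$ and $\eta\in(0,\pi)$, any two agents are at distance at least $1$ in $p^*$, neighbors are at distance at most $D$, and $\alpha_k^*\in[\eta,2\pi-\eta]$ for all $k\geq 3$.
\end{assump}

Throughout, $c$ and $C$ denote positive constants that depend only on $D$ and $\eta$ and may change from line to line.

We consider the follower control laws
\begin{equation}\label{eq:law}
u_k=-e^{\iota\varphi_k}\big(g_{r_k}(e_{r_k})\,\widehat r_k+g_{\alpha_k}(e_{\alpha_k})\,\widehat\alpha_k\big),
\end{equation}
with constant angles $|\varphi_k|<\pi/2$. Each real function $g$ is continuously differentiable near $0$, with $g(0)=0$ and $g'(0)>0$. The law is called \emph{decoupled} if all $\varphi_k$ vanish, and \emph{rotated} in general. Since planar rotations commute, both versions can be implemented in local frames from the same measurements.

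The controller of \cite{bipolar} is the decoupled law with
\begin{equation}\label{eq:ppc}
g(e)=\frac1\rho\,\sigma'\Big(\frac e\rho\Big)\sigma\Big(\frac e\rho\Big),\qquad
\sigma(z)=\ln\frac{1+z/\underline b}{1-z/\bar b}.
\end{equation}
It enforces $-\underline b\rho<e<\bar b\rho$. Each error has its own constants $\underline b,\bar b>0$ and its own performance function $\rho(t)\to\rho_\infty>0$. When linearizing \eqref{eq:ppc}, we set $\rho=\rho_\infty$.

The \emph{gains} of follower $k$ are $\kappa_{r_k}=\gamma_k^*g_{r_k}'(0)$ and $\kappa_{\alpha_k}=\gamma_k^*g_{\alpha_k}'(0)$. We study two quantities:
\begin{enumerate}
\item The \emph{spread} $S$ is the ratio of the largest to the smallest of these $2(n-2)$ gains.
\item The \emph{amplification} $\Gamma$ is the supremum of $|u_k(t)|$ over all followers, all times, and all follower disturbances with $|\delta_l(t)|\le1$. It is computed for the closed loop linearized at $p^*$ and started at $p^*$, with the leaders at rest.
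\end{enumerate}
Multiplying all gains by a common factor only rescales time and amplitude, and changes neither $S$ nor $\Gamma$. The objective is to determine how small both can be.

\begin{remark}
Suppose that the nonlinear closed loop, started in the same way, satisfies $\sup|u_k|\le\Gamma'\sup|\delta_l|$ for all small disturbances. Differentiating with respect to the disturbance amplitude on finite time intervals gives $\Gamma\le\Gamma'$. For time-varying $\rho(t)$, the same follows by postponing the disturbance. Thus, lower bounds on $\Gamma$ are lower bounds on the gain of the actual controller of \cite{bipolar}.
\end{remark}

\begin{remark}
In a decoupled law, the gains are the decay rates of the linearized modes, so $S$ is the ratio of the slowest to the fastest time constant. For \eqref{eq:ppc} with $\underline b=\bar b=b$, the gain equals $4\gamma_k^*/(b\rho_\infty)^2$. Under Assumption~\ref{as:geo}, $\sqrt S$ is then, up to a constant, the ratio of the loosest to the tightest steady-state error bound.
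\end{remark}

%################################################################
\section{Main Results}

We first compute the linearized closed loop. We then prove the lower bound for decoupled laws and show that it is attained. Finally, we show that rotated laws overcome it.

\subsection{Linearized Closed Loop}

\begin{lemma}\label{lem:lin}
With $x_k=p_k-p_k^*$, the linearization of \eqref{eq:law} is $u_k=-e^{\iota\varphi_k}K_k\epsilon_k$, where
\begin{equation}\label{eq:eps}
\epsilon_k=x_k-x_j-\frac{p_k^*-p_j^*}{p_j^*-p_i^*}\,(x_j-x_i),
\end{equation}
and $K_k$ is the symmetric real $2\times2$ matrix with eigenvectors $\widehat r_k^{\,*},\widehat\alpha_k^*$ and eigenvalues $\kappa_{r_k},\kappa_{\alpha_k}$.
\end{lemma}
\begin{IEEEproof}
The coordinates \eqref{eq:bip} are invariant under $p\mapsto a+bp$ with $b\neq0$. Subtracting from $(x_i,x_j,x_k)$ the infinitesimal similarity that agrees with it at $i$ and $j$ leaves $(0,0,\epsilon_k)$. To first order, the two errors are therefore $\gamma_k^*$ times the components of $\epsilon_k$ along $\widehat r_k^{\,*}$ and $\widehat\alpha_k^*$.
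\end{IEEEproof}

\subsection{A Lower Bound for All Decoupled Laws}

The \emph{strip} is the formation with $i(k)=k-2$, $j(k)=k-1$, and
\begin{equation}\label{eq:strip}
p_k^*-p_{k-1}^*=e^{\iota(-1)^k\theta},\qquad\theta=\pi/8.
\end{equation}
It satisfies Assumptions~\ref{as:graph} and \ref{as:geo} with $D=2$ and $\eta=\pi/8$. At $p^*$, the derivative of \eqref{eq:bip} with respect to $p_k$ is $e^{\mp2\iota\theta}/(2\cos\theta)$. Hence the bipolar directions of all followers lie along the two diagonals of the plane, and all $K_k$ are diagonal in one orthonormal basis.

Define the \emph{lag} of follower $k$ by $\mu_k=1/\kappa_{r_k}+1/\kappa_{\alpha_k}$. The lag of a set of followers is the sum of their lags. The next lemma shows that lag cannot be distributed even roughly evenly without causing large amplification.

\begin{lemma}\label{lem:key}
Consider a decoupled law on the strip and an interval of $L\ge256$ consecutive followers with lag $M$. Suppose that the interval splits into $2N$ subintervals of equal length, each with lag at least $L^{-1/4}M$. Then
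\begin{equation}\label{eq:key}
\Gamma\ge e^{-9}\Big(\frac{L^{1/4}}{64N}\Big)^{N/2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:key}. The proof has three phases. First, we bound the response to a uniform wind at a negative real value of the Laplace variable in terms of $\Gamma$. Next, we show that at this value an $\ell^1$ norm grows along the strip, whatever the gains are. Finally, we show that a determinant is multiplied by a large factor across each pair of subintervals.
\end{IEEEproof}

\begin{theorem}\label{th:lower}
For every $n\ge3$, every integer $m\ge1$, and every decoupled law on the strip,
\begin{equation}\label{eq:lower}
\Gamma\le n^m\quad\Longrightarrow\quad S\ge n^{\frac{\ln n}{32\ln(128m)}-1}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $Q=128m$. If $Q\ge n^{1/32}$, the claim follows from $S\ge1$. Assume that $Q<n^{1/32}$, so that $n>2^{224}$.

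Take an interval of followers whose length $L\ge\sqrt n$ is a power of $Q$, and split it into $Q=2N$ equal parts. Since $64N\le Q^2<n^{1/16}$, the right-hand side of \eqref{eq:key} is at least $e^{-9}n^{2m}>n^m$. By Lemma~\ref{lem:key}, some part carries less than the fraction $L^{-1/4}\le n^{-1/8}$ of the lag of the interval.

Start with an interval whose length is the largest power of $Q$ not exceeding $n-2$. Pass repeatedly to such a part until the length falls below $\sqrt n$. The number $t$ of steps satisfies $Q^{t+1}>(n-2)/\sqrt n$, so $Q^t\ge n^{1/4}$. The ratio of the initial to the final lag is at least $n^{t/8}$ and at most $nS$. This gives \eqref{eq:lower}.
\end{IEEEproof}

\begin{remark}
Only the linearization enters the proof. Theorem~\ref{th:lower} therefore also covers the laws $u_k=-\kappa_k\epsilon_k$ with arbitrary $\kappa_k>0$. These include \cite[Eq.~(8)]{li} and the normalized law of \cite{fan}. It does not cover controllers with memory or with access to the neighbors' velocities. The constants are not optimized, and \eqref{eq:lower} is informative only for very large $n$. For equal gains, Section~\ref{sec:ex} gives a much faster growth rate.
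\end{remark}

\subsection{Decoupled Gains That Attain the Bound}

\begin{theorem}\label{th:upper}
For every formation satisfying Assumptions~\ref{as:graph} and \ref{as:geo} and every $2\le m\le n$, there is a decoupled law of the form \eqref{eq:law}, \eqref{eq:ppc} with
\[
\Gamma\le n^{Cm},\qquad S\le n^{C\ln n/\ln m}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:upper}. The followers are grouped into layers by depth. The gain of layer $l$ is determined by the highest power of $2$ that divides $l$. At every frequency, the slow layers then cancel the growth produced between them.
\end{IEEEproof}

\begin{corollary}\label{cor}
On the strip, the infimum of $\max\{\Gamma,S\}$ over all decoupled laws is $n^{\Theta(\ln n/\ln\ln n)}$ as $n\to\infty$. The upper bound holds for every formation satisfying Assumptions~\ref{as:graph} and \ref{as:geo}.
\end{corollary}
\begin{IEEEproof}
Apply Theorems~\ref{th:lower} and \ref{th:upper} with $m=\lceil\ln n/\ln\ln n\rceil$.
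\end{IEEEproof}

The two theorems also describe the ends of the trade-off on the strip. Polynomial amplification costs a spread of $n^{\Theta(\ln n)}$. A polynomial spread $S\le n^a$ forces $\Gamma>n^m$ with $m=\lfloor n^{1/(64a+64)}/128\rfloor$ for large $n$, which is exponential in a power of $n$.

\subsection{Polynomial Scaling with Rotated Inputs}

\begin{theorem}\label{th:rot}
For every formation satisfying Assumptions~\ref{as:graph} and \ref{as:geo}, there is a rotated law of the form \eqref{eq:law}, \eqref{eq:ppc}, with $|\varphi_k|\le(\pi-\eta)/2$, such that
\[
\Gamma\le n^C,\qquad S\le n^C.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:rot}. Selected pairs of consecutive followers, called gates, rotate their inputs by opposite angles. A gate passes on a translation without converting any of it into rotation or scaling. The gates receive staggered time scales, and slow gates are placed only where the side branches of the graph are small.
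\end{IEEEproof}

It remains to examine the rotated law away from the linear regime. Part (a) below follows the argument of \cite[Th.~2]{bipolar}. Its conditions on the leaders are provided by \cite[Th.~1]{bipolar}.

\begin{theorem}\label{th:nl}
Let Assumption~\ref{as:graph} hold, and let the followers use \eqref{eq:law}, \eqref{eq:ppc}.
\begin{enumerate}
\item[(a)] Let $\dot p_1$, $\dot p_2$, and $|p_2-p_1|^{\pm1}$ be bounded. Let each $\rho$ be continuously differentiable, with bounded derivative and values in $[\rho_\infty,1]$. Let the angle bounds satisfy $\underline b<\alpha_k^*<2\pi-\bar b$. For any constant $|\varphi_k|<\pi/2$, if all errors start inside their performance bounds, then they remain inside and all follower inputs are bounded.
\item[(b)] Under Assumption~\ref{as:geo}, there are angles $\varphi_k$ and constant bounds $\rho\equiv1$, $\underline b=\bar b=b_k\in[n^{-C},\eta)$, with the following property. Suppose that all errors vanish at $t=0$, that $p_1(t)\ne p_2(t)$, and that $|\dot p_1|,|\dot p_2|,|\delta_k|\le\bar\delta\le1$ for all $t$ and $k\ge3$. Then the errors remain inside their bounds, and $|u_k(t)|\le n^C\bar\delta$ for all $t\ge0$ and $k\ge3$.
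\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{ap:nl}.
\end{IEEEproof}

\begin{remark}
The gains and angles in Theorems~\ref{th:upper}, \ref{th:rot}, and \ref{th:nl}(b) are computed offline from the desired formation. Online, the laws remain decentralized and communication-free.
\end{remark}

%################################################################
\section{Illustrative Examples}\label{sec:ex}

First, consider the strip with all gains equal to $1$ and all $\varphi_k=0$. Apply the same wind $\delta$ to every follower, and let $y_k=x_k-\int_0^t\delta$, so that $u_k=\dot y_k$. With $T=1/(1+s)$, Lemma~\ref{lem:lin} gives
\[
y_k=T\big((1+e^{\pm\iota\pi/4})y_{k-1}-e^{\pm\iota\pi/4}y_{k-2}\big),\qquad y_1=y_2,
\]
with alternating signs. The two-step matrix of this recursion has determinant $T^2$ and trace $(2+\sqrt2)T^2-\sqrt2\,T$. At $s=\iota/2$, its dominant eigenvalue has modulus $1.856\ldots>1.36^2$. The initial vector is not an eigenvector, because $y_4\ne y_3$. The wind $e^{\iota t/2}$ thus shows that $\Gamma\ge c\cdot1.36^n$.

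Next, consider two consecutive followers $k$ and $k'=k+1$ with $u_k=-\epsilon_k/\tau_k$ and $u_{k'}=-\epsilon_{k'}/\tau_{k'}$. If their predecessors undergo a common translation $y$, then
\[
x_k-x_{k'}=\frac{s\,(\tau_{k'}-\beta\tau_k)}{(1+s\tau_k)(1+s\tau_{k'})}\,y,\qquad\beta=-e^{\pm\iota\pi/4}.
\]
For positive time constants this never vanishes identically. The translation rotates and stretches the edge between $k$ and $k'$, and all later agents inherit that change. The effect disappears exactly when $\tau_{k'}=\beta\tau_k$, which is achieved by equal gains and rotations of $\pm3\pi/8$. This is a gate. For equilateral triangles, the corresponding rotations are $\pm\pi/6$.

%################################################################
\section{Conclusions}

We determined, up to constants in the exponents, the worst-case trade-off between small-signal amplification and gain spread for static decoupled bipolar control of triangulated formations of bounded geometry. Tuning the gains reduces exponential growth to $n^{\Theta(\log n/\log\log n)}$, and no further. Constant rotations of the inputs reduce it to a polynomial and preserve prescribed performance. The best polynomial exponent, the sensitivity of the rotated design to gain errors, and the corresponding question for bispherical coordinates in 3-D are left for future work.

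%################################################################
\appendices

\section{Proof of Lemma~\ref{lem:key}}\label{ap:key}

In this appendix, planar vectors are written as two coordinates in the basis in which all $K_k$ are diagonal. Their Laplace transforms lie in $\mathbb{C}^2$, with Euclidean norm $\|\cdot\|$. Let $R_k=K_k^{-1}$, whose trace is $\mu_k$. Let $E_k$ be the rotation by the angle $\pm\theta$ in \eqref{eq:strip}. Relabel the interval as $1,\dots,L$, and its two predecessors as $-1,0$.

Apply the same disturbance $\delta$ to the followers of the interval, and none to the other agents. Put $y_k=x_k-\int_0^t\delta$ and $q_k=E_k^{-1}(y_k-y_{k-1})$. Then $q_0=0$, and for $k\geq1$ we have $\dot y_k=u_k$ and $\epsilon_k=E_k(q_k-q_{k-1})$. In the Laplace domain,
\begin{equation}\label{eq:rec}
y_k=y_{k-1}+E_kq_k,\qquad q_k=q_{k-1}-sE_k^{-1}R_ky_k.
\end{equation}
This defines a real rational matrix $\Phi$ by $y_L=\Phi(s)y_0$, with $\Phi(0)=I$. Since $u_L=-\Phi(s)\delta$, sinusoidal disturbances give
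\begin{equation}\label{eq:axis}
|a^T\Phi(\iota\omega)b|\le\Gamma
\end{equation}
for all real unit vectors $a,b$ and all real $\omega$. In particular, $\Gamma\ge1$.

\textit{Phase I.} Let $|s|\le1/(2M)$. By \eqref{eq:rec},
\[
(I+sR_k)y_k=y_{k-1}+E_kq_{k-1},
\]
and $\|(I+sR_k)^{-1}\|\le1+2|s|\mu_k$. Step $k$ therefore multiplies $\|y\|+\sqrt L\|q\|$ by at most
\[
(1+\sqrt L\,|s|\mu_k)(1+2|s|\mu_k)(1+L^{-1/2}).
\]
Hence $\Phi$ is holomorphic on this closed disc, and $\|\Phi\|\le e^{3\sqrt L}$ there.

We use the two-constants theorem \cite[Sec.~4.3]{ransford} for the left half-disc of radius $R$. If a holomorphic function has modulus at most $H_0$ on the diameter and at most $H_1$ on the arc, then its modulus at $-\lambda\in(-R,0)$ is at most $H_0^{1-\vartheta}H_1^\vartheta$. Here $\vartheta=\frac4\pi\arctan(\lambda/R)$ is the harmonic measure of the arc. Take
\[
R=\frac1{2M},\qquad\lambda=\frac1{M\sqrt L},
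\]
so that $\vartheta\le8/(\pi\sqrt L)$. Apply the theorem to $a^T\Phi b$ and use \eqref{eq:axis}. Since $\Phi(-\lambda)$ is real and $24/\pi<8$, we obtain
\begin{equation}\label{eq:pl}
\|\Phi(-\lambda)\|\le e^8\,\Gamma.
\end{equation}

\textit{Phase II.} From now on, $s=-\lambda$ and $y_0\in\mathbb{R}^2$. Note that $\lambda M\le1/16$. Let $|\cdot|_1$ be the $\ell^1$ norm, and define
\[
v_k=\lambda R_ky_k,\qquad A_k=\sum_{l=1}^k|v_l|_1.
\]
By \eqref{eq:rec}, $y_k=y_0+\sum_{l=1}^k(E_l+\dots+E_k)E_l^{-1}v_l$. We compare this with
\[
\bar y_k=y_0+\cos\theta\sum_{1\le l<k}(k-l)E_l^{-1}v_l,\qquad0\le k\le L+1.
\]
The rotations alternate, so $E_l+\dots+E_k-(k-l)\cos\theta\,I$ equals $E_l$ or $\cos\theta\,I$. These matrices and $E_l^{-1}$ have induced $\ell^1$ norm at most $\sqrt2$. With $\bar v_k=\lambda R_k\bar y_k$, it follows that
\begin{equation}\label{eq:close}
|y_k-\bar y_k|_1\le2A_k,\qquad|v_k-\bar v_k|_1\le2\lambda\mu_kA_k.
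\end{equation}

Let $f_k=|\bar y_k|_1$, and choose $\chi\in\{\pm1\}^2$ with $\chi^T\bar y_k=f_k$. Since $R_k$ is positive and diagonal, $\bar v_k$ has the same signs as $\bar y_k$. Consequently,
\[
\chi^TE_k^{-1}\bar v_k\ge(\cos\theta-\sin\theta)|\bar v_k|_1.
\]
For $\theta=\pi/8$, we have $\cos\theta(\cos\theta-\sin\theta)=1/2$. Using $f_{k\pm1}\ge\chi^T\bar y_{k\pm1}$ and \eqref{eq:close}, we get
\begin{align*}
f_{k+1}-2f_k+f_{k-1}&\ge\cos\theta\,\chi^TE_k^{-1}v_k\\
&\ge\tfrac12|\bar v_k|_1-\sqrt2\,|v_k-\bar v_k|_1\\
&\ge\tfrac12|v_k|_1-4\lambda\mu_kA_k.
\end{align*}
Since $f_1=f_0$ and $A_k$ is nondecreasing, summation yields
\begin{equation}\label{eq:slope}
f_{k+1}-f_k\ge\big(\tfrac12-4\lambda M\big)A_k\ge\tfrac14A_k.
\end{equation}
Also, \eqref{eq:close} gives
\begin{equation}\label{eq:sumv}
\sum_{l=1}^k|\bar v_l|_1\le2A_k.
\end{equation}

\textit{Phase III.} Write $\bar y_k=P_ky_0$, where $P_0=I$. By \eqref{eq:slope}, $|P_ky_0|_1$ is nondecreasing in $k$ for every $y_0$. In particular, each $P_k$ is invertible.

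Let $\ell=L/(2N)$, and fix $k_0\in\{0,2\ell,\dots,L-2\ell\}$. For $k\ge k_0$, put $W_k=P_kP_{k_0}^{-1}$. By monotonicity, the columns of $W_k^{-1}$ have $\ell^1$ norm at most $1$. As $W_kW_k^{-1}=I$, each row of $W_k$ has an entry of modulus at least $1$.

Consider the two solutions for which $\bar y_{k_0}$ is a standard basis vector. Their vectors $\bar v_k$ are the columns of $\lambda R_kW_k$, so their values of $|\bar v_k|_1$ add up to at least $\lambda\mu_k$. Sum over $k_0<k\le k_0+\ell$. The hypothesis on the lags and \eqref{eq:sumv} show that one of the two solutions satisfies
\[
A_{k_0+\ell}\ge\tfrac14\lambda L^{-1/4}M=\tfrac14L^{-3/4}.
\]
For this solution, \eqref{eq:slope} gives
\[
f_{k_0+2\ell}\ge\frac{\ell L^{-3/4}}{16}=2G,\qquad G\coloneqq\frac{L^{1/4}}{64N}.
\]
Thus $W=W_{k_0+2\ell}$ has an entry of modulus at least $G$. Up to sign and position, the entries of $W^{-1}$ are those of $W$ divided by $\det W$, and they have modulus at most $1$. Hence $|\det W|\ge G$.

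Multiplying over the $N$ values of $k_0$ gives $|\det P_L|\ge G^N$. Some standard basis vector $y_0$ therefore has $f_L\ge G^{N/2}$. For this solution,
\[
A_L\le\lambda M\max_k|y_k|_1\le(f_L+2A_L)/16,
\]
so $A_L\le f_L/14$. By \eqref{eq:close}, $|y_L|_1\ge6f_L/7$, and hence $\|y_L\|\ge G^{N/2}/2$. Together with \eqref{eq:pl}, this proves \eqref{eq:key}.

\section{Transfer Matrices Along Paths}\label{ap:tm}

This appendix prepares the proofs of Theorems~\ref{th:upper} and \ref{th:rot}. Assumptions~\ref{as:graph} and \ref{as:geo} are in force. Each follower is assigned a complex time constant $\tau_k\ne0$ with $|\arg\tau_k|\le(\pi-\eta)/2$. It uses $\kappa_{r_k}=\kappa_{\alpha_k}=1/|\tau_k|$ and $\varphi_k=-\arg\tau_k$. After a common rescaling, any such gains are realized by \eqref{eq:ppc} through the choice of $\rho_\infty$.

The linearized law is $u_k=-\epsilon_k/\tau_k$. It is stable and complex-linear, so we work with scalar complex transfer functions at $s=\iota\omega$, $\omega\in\mathbb{R}$. Put $T_k=1/(1+s\tau_k)$. Since $|1+s\tau_k|\ge\sin(\eta/2)\max\{1,|\omega\tau_k|\}$,
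\begin{equation}\label{eq:T}
\begin{aligned}
|T_k|&\le C\min\{1,|\omega\tau_k|^{-1}\},\\
|T_k-1|&\le C\min\{1,|\omega\tau_k|\}.
\end{aligned}
\end{equation}
For real $\tau_k$, these bounds hold with $C=1$.

Call $j(k)$ the \emph{parent} of $k$, and let $1$ be the parent of $2$. By induction, both neighbors of a follower are its ancestors in this tree. A \emph{path} is a sequence of followers in which each is a child of the previous one. Define the state
\[
\xi_k=\Big(x_j,\ \frac{x_j-x_i}{p_j^*-p_i^*}\Big)^T.
\]
Let $k'$ be a child of the follower $k$, so that $i(k')\in\{i(k),j(k)\}$. Put $z=p_k^*-p_{j(k)}^*$ and $z'=p_k^*-p_{i(k')}^*$, whose moduli lie in $[1,D]$. If $\delta_k=0$, then \eqref{eq:eps} gives $x_k=T_k\,(1,z)\,\xi_k$ and $\xi_{k'}=F_k\xi_k$, where
\begin{equation}\label{eq:F}
F_k=\begin{bmatrix}T_k&T_kz\\(T_k-1)/z'&1+(T_k-1)z/z'\end{bmatrix}.
\end{equation}
We call $F_k$ the \emph{factor} of $k$. It depends on the child through which the path continues. Note that $\|F_k\|\le C$ and $\det F_k=T_k$. Let $\Pi\ge1$ be the supremum of the norms of products of consecutive factors, over all paths and all $\omega$, with the empty product included.

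\begin{lemma}\label{lem:tm}
Let $\Delta=\lceil(2D+1)^2\rceil+2$.
\begin{enumerate}
\item[(a)] We have $\Gamma\le Cn^2\Pi$. The peak gain from the disturbances to the displacements $x_k$ is at most $Cn^2\Pi\max_l|\tau_l|$.
\item[(b)] Any $\Delta$ consecutive followers on a path include three consecutive ones $k,k',k''$ such that the neighbors of $k''$ are $k$ and $k'$. For these, $\|F_{k'}F_k\|\le C\max\{|T_k|,|T_{k'}|\}$.
\item[(c)] A product of $L$ consecutive factors with $|T_k-1|\le\varepsilon\le1$ has norm at most $Cn\exp(CL\sqrt\varepsilon)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Suppose that only follower $l$ is disturbed. Then $x_l=\tau_lT_l\delta_l$ and $sx_l=(1-T_l)\delta_l$. Apart from $l$, only its descendants move. The state of a child of $l$ has norm at most $2|x_l|$, so $|x_k|\le C\Pi|x_l|$. The transfer functions from $\delta_l$ to $u_k=sx_k-\delta_k$ and to $x_k$ are therefore bounded by $C\Pi$ and $C\Pi|\tau_l|$, respectively.

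For a stable, strictly proper real system of order $d$, the $L^1$ norm of the impulse response is at most twice the sum of the Hankel singular values, and hence at most $2d$ times the $H_\infty$ norm \cite[Ch.~4]{zdg}. Apply this to each real entry, with $d\le2n$, and sum over the inputs.

(b) Consider the last $\Delta-2$ of these followers. If none has its grandparent as a neighbor, then each has the same neighbor $i(\cdot)$ as its parent. Counting this common neighbor, more than $(2D+1)^2$ agents then lie in a disc of radius $D$. This is impossible, since the open discs of radius $1/2$ about the agents are disjoint. For the triple obtained, $\|\xi_{k''}\|\le C(|x_k|+|x_{k'}|)$, which gives the estimate.

(c) Let $\varepsilon'=\max\{\varepsilon,n^{-2}\}$. In the norm $|x|+|q|/\sqrt{\varepsilon'}$ on states $(x,q)$, each factor has norm at most $1+C\sqrt{\varepsilon'}$. This norm is within a factor $2n$ of the Euclidean one, and $L\sqrt{\varepsilon'}\le L\sqrt\varepsilon+1$.
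\end{IEEEproof}

\section{Proof of Theorem~\ref{th:upper}}\label{ap:upper}

\textit{Phase I (gains).} Let
\[
J=\lfloor\log_2m\rfloor,\qquad\Lambda=\Lambda_0n^{2/J},\qquad w=AJ2^J,
\]
where the constant $\Lambda_0\ge16$ and the positive integer $A$ are fixed below. The depth of a follower is its distance from agent $2$ in the tree. Layer $l\ge1$ consists of the followers with depth in $((l-1)w\Delta,\,lw\Delta]$. Its \emph{level} is the largest $h$ such that $2^h$ divides $l$. All followers of a layer of level $h$ receive $\tau_k=\Lambda^h$. The law is decoupled, and
\[
S\le\Lambda^{\log_2n}\le n^{C\ln n/\ln m}.
\]

\textit{Phase II (individual layers).} Fix $\omega\ne0$, the case $\omega=0$ following by continuity. Let $h_0$ be the integer with $1\le|\omega|\Lambda^{h_0}<\Lambda$. A product along a path consists of $N$ complete consecutive layers and at most two incomplete ones. The incomplete ones contribute a factor of at most $e^{Cw}$. By \eqref{eq:T} and Lemma~\ref{lem:tm}, the complete layers obey the following bounds:
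\begin{itemize}
\item A layer of level $h>h_0$ has $|T_k|\le1/\Lambda$. By part (b), its product has norm at most $(C/\Lambda)^w$.
\item A layer of level $h_0-a$, with $0\le a\le J$, has $|T_k-1|\le\varepsilon_a\coloneqq\min\{1,\Lambda^{1-a}\}$. By part (c), its product has norm at most $Cn\exp(Cw\sqrt{\varepsilon_a})$.
\item Layers of level below $h_0-J$ have $|T_k-1|\le\Lambda^{-J}\le n^{-2}$. By part (c), an entire run of such layers has a product of norm at most $Cn$.
\end{itemize}
These constants do not depend on $A$ or $\Lambda_0$.

\textit{Phase III (counting).} Suppose that $h_0\ge0$, and put $X=N2^{-h_0}$. At least $X/2-1$ of the layers have level above $h_0$. At most $2^aX+1$ have level $h_0-a$ or higher. Hence there are at most $2^JX+2$ maximal runs of the third kind. Since $\Lambda\ge16$, we have $\sum_a2^a\sqrt{\varepsilon_a}\le5$. The logarithm of the norm of the whole product is thus at most
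\begin{equation}\label{eq:count}
C_1(X+1)(w+2^J\ln n)-\Big(\frac X2-1\Big)w\ln\frac\Lambda{C_1},
\end{equation}
provided that $\Lambda\ge C_1$. Here $C_1\ge2$ is independent of $A$ and $\Lambda_0$.

Choose $A=\lceil C_1\rceil$ and $\Lambda_0=C_1e^{2C_1}$. Then
\[
w\ln(\Lambda/C_1)\ge2C_1(w+2^J\ln n),
\]
so the coefficient of $X$ in \eqref{eq:count} is nonpositive. The remaining terms are at most $C2^J(J+\ln n)\le Cm\ln n$. If $h_0<0$, every complete layer has a product of norm at most $1$, and the same bound holds. Therefore $\Pi\le n^{Cm}$, and Lemma~\ref{lem:tm}(a) completes the proof.

\section{Proof of Theorem~\ref{th:rot}}\label{ap:rot}

\textit{Phase I (gates).} The \emph{rank} of a follower is $\lfloor\log_2 N\rfloor$, where $N$ is the size of the subtree rooted at it. Ranks do not increase along paths, and a follower has at most one child of its own rank. The followers are thus partitioned into maximal paths of constant rank, called \emph{spines}. Every path meets at most $1+\log_2n$ spines.

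Divide each spine, from its top, into groups of $\Delta$ consecutive followers and a shorter remainder. In each group, select one triple $k,k',k''$ as in Lemma~\ref{lem:tm}(b), and call $(k,k')$ a \emph{gate}. Its \emph{load} is the total size of the subtrees rooted at those children of $k$ and $k'$ that lie outside the spine. On a spine of rank $\nu$, the loads add up to less than $2^{\nu+1}$.

Number the gates of a spine $1,2,\dots$ from the top. An \emph{$h$-block} is a set of $2^h$ gates numbered $a2^h+1,\dots,(a+1)2^h$, all of which exist. Its \emph{winner} is its gate of least load, with ties broken by the number. The \emph{level} of a gate is the largest $h$ for which it wins an $h$-block. Levels lie in $[0,\nu]$. A winner also wins every smaller block that contains it, so the gates of level at least $h$ are exactly the winners of $h$-blocks. This has two consequences:
\begin{enumerate}
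\item[(P1)] Among $N$ consecutive gates, the number with level at least $h\ge0$ differs from $N2^{-h}$ by at most $2$.
\item[(P2)] A gate of level $h$ has load below $2^{\nu+1-h}$. Its children outside the spine therefore have rank at most $\nu-h$.
\end{enumerate}

For a gate $(k,k')$ of level $h$ on a spine of rank $\nu$, define
\begin{equation}\label{eq:gate}
\begin{gathered}
\beta=\frac{p_{k'}^*-p_k^*}{p_{i(k')}^*-p_k^*},\\
\tau_k=\Lambda^{h-\nu}e^{-\iota(\arg\beta)/2},\qquad\tau_{k'}=\beta\tau_k,
\end{gathered}
\end{equation}
where the constant $\Lambda\ge4$ is fixed below. We have $1/D\le|\beta|\le D$. In the triangle formed by $i(k')$, $k$, and $k'$, the angle at $k'$ is at least $\eta$, so $|\arg\beta|\le\pi-\eta$. Both arguments in \eqref{eq:gate} are therefore at most $(\pi-\eta)/2$ in modulus. All followers outside the gates receive a common real time constant $\tau_0>0$, which is fixed in Phase III.

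Suppose that $\xi_k=(1,0)^T$. Then $x_k=T_k$ and $x_{i(k')}=1$, so
\[
x_{k'}=T_{k'}\big(T_k+\beta(1-T_k)\big)=T_{k'}T_k(1+s\beta\tau_k)=T_k.
\]
Hence $\xi_{k''}=(T_k,0)^T$. Since $\det(F_{k'}F_k)=T_kT_{k'}$, crossing a gate along its spine gives the triangular matrix
\begin{equation}\label{eq:tri}
F_{k'}F_k=\begin{bmatrix}T_k&*\\0&T_{k'}\end{bmatrix},\qquad|*|\le C.
\end{equation}

\textit{Phase II (idealized products).} In this phase, replace $T_k$ by $1$ for every follower outside the gates. By \eqref{eq:F}, their factors become upper triangular with unit diagonal. We show that all products along paths then have norm at most $n^C$.

Fix $\omega\ne0$ and the integer $\nu_0$ with $\Lambda^{\nu_0}\le|\omega|<\Lambda^{\nu_0+1}$. Consider $N$ consecutive gates on a spine of rank $\nu$. Put $h_0=\nu-\nu_0$ and $H=2^{\max\{h_0,0\}}$. We claim that, for a suitable constant $\Lambda$,
\begin{equation}\label{eq:decay}
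\max\Big\{\prod|T_k|,\ \prod|T_{k'}|\Big\}\le Ce^{-N/H},
\end{equation}
where the products run over the first and over the second members of these gates.

By \eqref{eq:T}, a member of a gate of level above $h_0$ has $|T|\le C/\Lambda$. A member of a gate of level $h_0-a$, with $a\ge0$, has
\[
\ln|T|\le|T-1|\le C\min\{1,\Lambda^{1-a}\}.
\]
Suppose that $h_0\ge0$, and put $X=N/H$. By (P1) and $\Lambda\ge4$, the logarithm of either product is at most
\[
C_2(X+1)-(X/2-2)\ln(\Lambda/C_2),
\]
provided that $\Lambda\ge C_2$. Here $C_2\ge1$ is independent of $\Lambda$. With $\Lambda=C_2e^{2C_2+2}$, this expression equals $5C_2+4-X$. If $h_0<0$, every term of either product is at most $C_2/\Lambda\le1/e$. This proves \eqref{eq:decay}. From now on, $\Lambda$ is fixed.

Consider a stretch of the spine that consists of $N$ gates crossed as in \eqref{eq:tri} and of followers outside the gates. Its product consists of at most $C(N+1)$ upper triangular matrices. By \eqref{eq:decay}, the diagonal entries of the product are bounded by $C$. The upper-right entry is a sum with one term for each matrix. Each term is a bounded entry, multiplied by the $T_{k'}$ of the earlier gates and by the $T_k$ of the later gates. By \eqref{eq:decay} again, this sum has modulus at most
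\[
C(N+1)e^{-N/H}\le C\ell_\nu,\quad\ell_\nu\coloneqq\min\{n,2^{\max\{\nu-\nu_0,0\}}\}.
\]
The product therefore has norm at most $C$ with respect to
\[
\|(x,q)\|_\nu=|x|+\ell_\nu|q|.
\]

Now let the path leave for a spine of rank $\nu'<\nu$. Since $\ell_{\nu'}\le\ell_\nu$, changing to the norm $\|\cdot\|_{\nu'}$ costs nothing. If the path leaves from a member of a gate of level $h$, there remain one or two factors that are not covered by \eqref{eq:tri}. Their product has bounded entries. By \eqref{eq:T}, \eqref{eq:F}, and (P2), its lower-left entry has modulus at most
\[
C\min\{1,|\omega|\Lambda^{h-\nu}\}\le C\min\{1,\Lambda^{\nu_0+1-\nu'}\}\le C/\ell_{\nu'}.
\]
This product thus has norm at most $C$ as a map from $\|\cdot\|_\nu$ to $\|\cdot\|_{\nu'}$.

Each spine met by the path contributes a factor of at most $C$. Starting or ending inside a gate contributes another constant, and returning to the Euclidean norm contributes at most $2n$. All idealized products are therefore bounded by a number $\Pi_0$ with
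\[
1\le\Pi_0\le Cn\,C^{\log_2n}\le n^C.
\]

\textit{Phase III (actual products).} Let $\Omega=\Lambda_1\Lambda^{\log_2n}$, where $\Lambda_1\geq1$ is a constant. For $|\omega|\ge\Omega$, every member of a gate has $|T|\le C/\Lambda_1$. By Lemma~\ref{lem:tm}(b), we can fix $\Lambda_1$, independently of $\tau_0$, so that the product over any complete group has norm at most $1$. A path has at most $2\Delta$ further factors on each spine. Its product therefore has norm at most $n^C$.

For $|\omega|\le\Omega$, each actual factor differs from its idealized version by at most $C\Omega\tau_0$. Expanding a product in these differences bounds its norm by
\[
\Pi_0(1+C\Omega\tau_0\Pi_0)^n.
\]
With $\tau_0=1/(n\Omega\Pi_0)$, this is at most $C\Pi_0$. Hence $\Pi\le n^C$, and $\Gamma\le n^C$ by Lemma~\ref{lem:tm}(a). Finally, $n^{-C}\le|\tau_k|\le D$ for every follower, so $S\le n^C$.

\section{Proof of Theorem~\ref{th:nl}}\label{ap:nl}

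\textit{Part (a).} We use induction on $k$. Suppose that the neighbors of $k$ have bounded velocities, and that their distance is bounded above and away from zero. Consider the maximal time interval on which the two errors of $k$ lie inside their bounds. There, $(r_k,\alpha_k)$ stays in a compact subset of $\mathbb{R}\times(0,2\pi)$. All sides of the triangle, and hence also $\gamma_k$, are thus bounded above and away from zero.

Let $V$ be half the sum of the squares of the two transformed errors $\sigma(e/\rho)$, and let $\mathbf g=(g_{r_k},g_{\alpha_k})$. Then $\dot V$ is the sum of the two terms $g\,(\dot e-e\dot\rho/\rho)$. By \eqref{eq:law} and the orthonormality of $\widehat r_k,\widehat\alpha_k$,
\[
\dot V\le-\gamma_k\cos\varphi_k\,\|\mathbf g\|^2+B_k\|\mathbf g\|,
\]
where the constant $B_k$ accounts for the neighbors' velocities, $\delta_k$, and $\dot\rho$. Since $\sigma'/\rho$ is bounded away from zero, $\dot V<0$ whenever $V$ is large. Hence $V$ is bounded, and each $e/\rho$ stays in a compact subset of $(-\underline b,\bar b)$. The maximal interval is therefore $[0,\infty)$, and $u_k$ is bounded. This completes the induction.

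\textit{Part (b).} We may assume that $\bar\delta>0$ and $p_1^*=0$. Put $Z=(p_2-p_1)/p_2^*$, and define $x_k$ by
\[
p_k=p_1+Z\,(p_k^*+x_k).
\]
Then $x_1=x_2=0$, $x(0)=0$, and $|\dot Z|\le2\bar\delta$. The errors are invariant under similarities, while the bipolar directions rotate with the configuration. Hence $u_k(p)=(Z/|Z|)\,u_k(p^*+x)$. In the time $t'=\int dt/|Z|$,
\[
\frac{dx_k}{dt'}=u_k(p^*+x)+\frac{|Z|}Z\big(\delta_k-\dot p_1-\dot Z(p_k^*+x_k)\big).
\]
Write $\|x\|_\infty=\max_k|x_k|$. As long as $\|x\|_\infty\le1$, the last term has modulus at most $\bar d\coloneqq6Dn\bar\delta$.

Take the angles and time constants of Appendix~\ref{ap:rot}. For a number $\lambda\ge1$, set $b_k=2(\gamma_k^*|\tau_k|/\lambda)^{1/2}$, which multiplies all gains by $\lambda$. By Appendix~\ref{ap:rot} and Lemma~\ref{lem:tm}(a), there is a number $1\le P\le n^C$, independent of $\lambda$, such that $\Gamma\le P$, the linearized peak gain to $x$ is at most $P/\lambda$, and $b_k\ge1/(P\sqrt\lambda)$.

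We have $g(e)=b_k^{-1}g_0(e/b_k)$ for a fixed function $g_0$ that is smooth on $(-1,1)$. For $\|x\|_\infty\le c/(P\sqrt\lambda)$, the errors of follower $k$ are at most $b_k/2$ in modulus. By Taylor's formula, $u_k(p^*+x)$ then differs from its linearization by at most $CP^3\lambda^{3/2}\|x\|_\infty^2$.

Let $X=3P\bar d/\lambda$. Since $\bar d\le6Dn$, a sufficiently large fixed power $\lambda$ of $n$ ensures that
\[
b_k<\eta,\qquad X\le\frac c{P\sqrt\lambda}\le1,\qquad CP^3\lambda^{3/2}X^2\le\bar d.
\]
While $\|x\|_\infty\le X$, the system is the linearized one with a total disturbance of size at most $2\bar d$. Hence $\|x\|_\infty\le2P\bar d/\lambda<X$. By continuity, this holds for all time. The errors thus remain inside their bounds, and $|u_k|\le(2P+1)\bar d\le n^C\bar\delta$.

%################################################################
\end{document}
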